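# Early Stopping as a Source of Stability in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Jain and Tewari asked whether inexact optimization can replace regularization as the mechanism that stabilizes an online learner. We answer this question for gradient descent: it can, at an exponential price. The learner runs gradient descent on the unregularized sum of past losses and stops early. Any fixed amount of training gives linear regret, already in the plane. Averaging the iterates uniformly on a logarithmic time scale gives regret $O(T(\log\log T)^{3/2}/\log T)$ for all convex Lipschitz losses, in every dimension. This is nearly optimal. There is a sequence of smooth losses in dimension $O(\log^2T)$ on which every stopping and averaging rule, even one that knows the future, has regret $\Omega(T/\log T)$. For linear losses the optimal regret is exactly $\Theta(T/\log T)$. The same lower bound holds for every warm-started descent method. Thus early stopping needs $\exp(\tilde\Theta(1/\varepsilon))$ rounds to reach average regret $\varepsilon$, while regularization needs $O(1/\varepsilon^2)$.

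## 1 Introduction

Empirical risk minimization fails against an adversary because it is unstable. Saha, Jain and Tewari [16] turned this observation into a recipe: regret is at most the movement of the iterates plus the *forward regret*, which is the regret of the same iterates played one round early. Standard algorithms control movement by changing the objective, with a regularizer or with noise. In their conclusion, these authors asked whether approximate computation could supply the stability instead.

For iid data it can, at no cost. Gradient descent that is stopped early is stable [9], and it attains the same worst-case rate as Tikhonov regularization. This suggests an online algorithm that is close to common practice: after each round, retrain on all the data and stop before convergence.

We determine what this algorithm can achieve, up to a power of $\log\log T$.

| Learner | Worst-case regret | Where |
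|---|---|---|
| Follow the regularized leader (FTRL) | $\Theta(\sqrt T)$ | classical |
| Stop at a log-uniform random time | $O(T/\sqrt{\log T})$ | Theorem 1 |
| Average over log-uniform times | $O(T(\log\log T)^{3/2}/\log T)$ | Theorem 2 |
| The same, for linear losses | $O(T/\log T)$ | Theorem 2 |
| Stop at a fixed time | $\Omega(T)$ | Theorem 3 |
| Any stopping and averaging rule | $\Omega(T/\log T)$ | Theorem 4 |
| Any warm-started descent method | $\Omega(T/\log T)$ | Theorem 5 |

Early stopping has the same stability and optimization guarantees as FTRL. What it lacks is small forward regret, because an adversary can drive the cumulative loss around a loop on which the learner loses every time. One loop hurts only one scale of stopping times, which explains the logarithm. For the upper bound we show that the movements at different scales are nearly orthogonal as functions of the round. For the lower bound we run loops of all scales and phases at once, so that every point of the optimization path is bad in the same round.

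Section 2 collects facts about gradient flows, and Section 3 defines the learners. Section 4 discusses earlier work. Sections 5 and 6 prove the upper bounds, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Gradient Flows of Convex Functions

Let $W\subset\mathbb R^d$ be compact and convex, with $0\in W$, and let $F:\mathbb R^d\to\mathbb R$ be convex.

**Definition 1.** The *flow* of $F$ on $W$ is the absolutely continuous curve $x:[0,\infty)\to W$ with $x(0)=0$ that satisfies, for almost every $\tau$,
$$\langle \dot x(\tau),x(\tau)-y\rangle\le F(y)-F(x(\tau))\qquad\text{for all }y\in W. \tag{1}$$

This is projected gradient descent with infinitesimal steps. The flow exists, is unique, and satisfies $\frac{d}{d\tau}F(x)=-\|\dot x\|^2$ almost everywhere [4, Chapter III]. In particular, its speed is at most the Lipschitz constant of $F$. We need two standard consequences.

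**Lemma 1.** *Let $W$ lie in the unit ball. Let $x,x'$ be the flows of $F,F'$, and put $\delta(\tau)=F(x(\tau))-\min_WF$.*

*(a) Almost everywhere, $\frac12\frac d{d\tau}\|x-x'\|^2\le (F-F')(x')-(F-F')(x)$. If $F-F'$ is 1-Lipschitz on $W$, then $\|x(\tau)-x'(\tau)\|\le\tau$.*

*(b) We have $\int_0^\infty\tau\|\dot x\|^2d\tau=\int_0^\infty\delta\,d\tau\le\frac12$ and $\delta(\tau)\le\frac1{2\tau}$.*

*Proof.* For (a), add (1) for $x$ with $y=x'$ to (1) for $x'$ with $y=x$, and integrate. For (b), take $y$ to be a minimizer in (1) and integrate to get $\int\delta\le\frac12$. Since $\delta$ is nonincreasing, $\delta(\tau)\le1/(2\tau)$. Hence $\delta(\tau)=\int_\tau^\infty\|\dot x\|^2$, and Fubini's theorem gives the equality. ∎

All norms are Euclidean, and $\Pi_W$ is the projection onto $W$. The letters $c,C$ denote positive absolute constants.

## 3 Setup

In each round $t=1,\dots,T$:

- the learner plays $w_t\in W$;
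- the adversary reveals a convex loss $f_t$;
- the learner pays $f_t(w_t)$.

Write $F_t=f_1+\dots+f_t$ and $F_0=0$. The regret is
$$\mathcal R(T)=\sum_{t=1}^Tf_t(w_t)-\min_WF_T .$$
We assume that $W$ lies in the unit ball and that subgradients of $f_t$ on $W$ have norm at most 1. For radius $D$ and Lipschitz constant $G$, multiply regrets by $GD$, and multiply times and step sizes by $D/G$.

Let $x_t(\tau)$ be the flow of $F_t$, and let $\delta_t(\tau)$ be its optimization error. A *run* on $F_t$ is either this flow or a sequence
$$v_0=0,\qquad v_{k+1}=\Pi_W(v_k-\eta_kg_k),\qquad g_k\in\partial F_t(v_k),\quad 0<\eta_k\le 1/t .$$
The limit $1/t$ is the usual step size for a sum of $t$ losses with 1-Lipschitz gradients. The *budget* of $x_t(\tau)$ is $\tau$, and the budget of $v_k$ is $\eta_0+\dots+\eta_{k-1}$.

**Definition 2.** An *early stopping learner* plays $w_1=0$, and plays $w_{t+1}$ in the closed convex hull of the points of runs on $F_t$.

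The step sizes, stopping times and averaging weights may be random and may depend on the data in any way.

## 4 Related Work

The approximate algorithms in [16] keep their regularizers, and optimization error enters their bounds as a cost. Ross and Bagnell [15] proved that stable regularized minimizers have vanishing regret. They suggested that stability together with vanishing average optimization error might be enough. Section 7.3 shows that it is not, even for smooth convex losses in the plane. Dropout [18] and sampled fictitious play [11] stabilize the leader over finitely many actions by discarding data at random. They solve a perturbed problem exactly, while we leave the problem unchanged.

In the statistical setting, a large literature shows that early stopping behaves like explicit regularization [20, 1, 17] and generalizes because it is stable [3, 9]. For least squares, a geometric average of the iterates reproduces ridge regression [12]; see also [19]. Theorem 4 shows that for general smooth convex losses, no averaging scheme reproduces the online guarantee of regularization. Dauber et al. [5] and Amir et al. [2] found limits of implicit regularization for iid data. The gaps in sample complexity in [2] are polynomial. We know of no earlier adversarial regret bounds for retraining with early stopping on general convex losses.

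Mixing over many time scales is also the basis of selective prediction [6, 14] and of high-dimensional calibration [7]. There the scale is the length of a window of data. Here all data have equal weight, and the scale is the amount of computation. Theorem 1 uses a path length estimate of the kind studied in [8], and Lemma 2 is a batched form of the be-the-leader inequality. The idea that a response rule should be a gradient field, so that loops cannot exploit it, appears in Hart and Mas-Colell [10].

## 5 Stability and Forward Regret of Early Stopping

The recipe of [16] uses two quantities:

- **Stability:** $\mathcal S(T)=\sum_t\|w_{t+1}-w_t\|$.
- **Forward regret:** $\mathcal{FR}(T)=\sum_tf_t(w_{t+1})-\min_WF_T$.

The Lipschitz condition gives $\mathcal R\le\mathcal S+\mathcal{FR}$. From now on $T\ge16$, $\Lambda=\ln T$, and $\mu$ is the probability measure $d\tau/(\Lambda\tau)$ on $[1/T,1]$.

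**Theorem 1.** *Draw $\tau\sim\mu$ and play $w_t=x_{t-1}(\tau)$. For every loss sequence,*
$$\mathbb E\,\mathcal R(T)\le \frac{T}{\sqrt{2\Lambda}}+\frac{3T}{2\Lambda}.$$

*Proof.* **Stability.** By Lemma 1(a), $\mathbb E\,\mathcal S\le T\,\mathbb E\tau\le T/\Lambda$.

**Forward regret.** Summation by parts, (1) and Lemma 1(a) give, for almost every $\tau$,
$$\sum_{t=1}^Tf_t(x_t)=F_T(x_T)+\sum_{t=0}^{T-1}\big[F_t(x_t)-F_t(x_{t+1})\big]\le F_T(x_T)+\sum_{t=0}^{T-1}\tau\|\dot x_t\| .$$
By Cauchy–Schwarz and Lemma 1(b),
$$\mathbb E\,\tau\|\dot x_t\|=\frac1\Lambda\int_{1/T}^1\|\dot x_t\|\,d\tau\le\frac1{\sqrt{2\Lambda}} .$$
Finally, $\mathbb E\,\delta_T(\tau)\le\frac T\Lambda\int\delta_T\le\frac T{2\Lambda}$. ∎

To do better we lengthen the look-ahead, matching it to the budget. Given $\tau$, let $u$ be geometric, with $\Pr(u=k)=\tau(1-\tau)^k$ for $k\ge0$.

**Lemma 2.** *The points $y'_t=\mathbb E_{\tau,u}\,x_{\min(t+u,T)}(\tau)$ satisfy*
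$$\sum_{t=1}^Tf_t(y'_t)-\min_WF_T\le T/\Lambda .$$

*Proof.* Fix $\tau$. Mark round $T$, and mark each earlier round independently with probability $\tau$. Let $j_1<\dots<j_r=T$ be the marks, and put $j_0=0$. The first mark $j(t)\ge t$ has the law of $\min(t+u,T)$. Also
$$\sum_tf_t(x_{j(t)})=\sum_i\big[F_{j_i}(x_{j_i})-F_{j_{i-1}}(x_{j_i})\big]\le\sum_i\big[\min F_{j_i}+\delta_{j_i}-\min F_{j_{i-1}}\big].$$
The right side has expectation $\min F_T+\tau\sum_{j<T}\delta_j(\tau)+\delta_T(\tau)$. By Lemma 1(b), each of the last two terms has $\mu$-average at most $T/(2\Lambda)$. Jensen's inequality finishes the proof. ∎

## 6 Analysis of the Averaged Run

Put $\bar x_t=\int x_t(\tau)\,d\mu(\tau)$.

**Theorem 2.** *The deterministic learner $w_t=\bar x_{t-1}$ satisfies*
$$\mathcal R(T)\le C\,\frac{T(\ln\ln T)^{3/2}}{\ln T}.$$
*If the losses are linear, then $\mathcal R(T)\le CT/\ln T$.*

*Both bounds also hold for the learner that runs projected subgradient descent with step $T^{-3}$ and plays $\Lambda^{-1}\sum_{k=T^2}^{T^3-1}\ln(1+1/k)\,v_k$.*

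### 6.1 Reduction to a scalar function

Extend $F_t$ to $t\in\mathbb Z/2T\mathbb Z$ by $F_{-t}=F_t$, and extend $x_t$ accordingly. Every $F_t$ is convex and consecutive differences are 1-Lipschitz, so Lemma 1 holds all around this cycle. Put $y_t=\mathbb E_{\tau,u}\,x_{t+u}(\tau)$.

**Forward regret.** We have $\|\bar x_t-\bar x_{t-1}\|\le1/\Lambda$, and
$$\sum_{t=1}^T\|y_t-y'_t\|\le2\sum_{t=1}^T\Pr(t+u>T)\le2\,\mathbb E u\le 2\,\mathbb E\frac1\tau\le\frac{2T}\Lambda .$$
Lemma 2 therefore gives
$$\mathcal R(T)\le\frac{4T}\Lambda+\sum_{t=1}^T\|\bar x_t-y_t\|. \tag{2}$$

**Stability.** Take the Fourier transform in the round index:
$$\hat x(\tau,\theta)=\frac1{2T}\sum_{t\in\mathbb Z/2T\mathbb Z}x_t(\tau)e^{-i\theta t},\qquad \theta\in\tfrac\pi T\mathbb Z\bmod 2\pi .$$
Write $\xi=\xi_\theta=|1-e^{i\theta}|$. For $\theta\ne0$ we have $2/T\le\xi\le2$. Define
$$N(\sigma)=\Big(\sum_{\theta\ne0}\|\hat x(\xi_\theta e^\sigma,\theta)\|^2\Big)^{1/2},\qquad A=\int_{\mathbb R}\min(1,e^{-\sigma})\,N(\sigma)\,d\sigma .$$
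Thus $N$ reads each frequency at a budget proportional to that frequency.

At budget $\tau$, the map $x_t\mapsto x_t-\mathbb E_ux_{t+u}$ is a Fourier multiplier of modulus
$$\Big|1-\frac{\tau}{1-(1-\tau)e^{i\theta}}\Big|=\frac{(1-\tau)\xi}{\sqrt{\tau^2+(1-\tau)\xi^2}}\le\min(1,\xi/\tau).$$
So the Fourier coefficient of $\bar x-y$ vanishes at $\theta=0$. At $\theta\neq0$, the substitution $\tau=\xi e^\sigma$ bounds its norm by
$$\frac1\Lambda\int_{\mathbb R}\min(1,e^{-\sigma})\,\|\hat x(\xi e^\sigma,\theta)\|\,d\sigma .$$
By Parseval's identity and Minkowski's inequality, the root mean square of $\|\bar x_t-y_t\|$ over the cycle is at most $A/\Lambda$. With (2) and Cauchy–Schwarz,
$$\mathcal R(T)\le(4+\sqrt2A)\,T/\Lambda. \tag{3}$$

The function $N$ varies slowly. For each $\theta\ne0$, Cauchy–Schwarz gives
$$\|\hat x(\xi e^\sigma,\theta)-\hat x(\xi e^{\sigma'},\theta)\|^2\le|\sigma-\sigma'|\int_0^\infty\tau\|\partial_\tau\hat x(\tau,\theta)\|^2d\tau .$$
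Sum over $\theta$, and apply Parseval's identity and Lemma 1(b). We obtain
$$|N(\sigma)-N(\sigma')|\le\sqrt{|\sigma-\sigma'|/2}. \tag{4}$$
It remains to show that $N$ decays as $\sigma\to-\infty$.

### 6.2 Convex losses

Lemma 1(a) and Parseval's identity give $\sum_\theta\xi^2\|\hat x(\tau,\theta)\|^2\le\tau^2$ for every $\tau$. Hence, for every real $s$,
$$\int_{s-1}^sN^2d\sigma\le e^{2s}\sum_{\theta\ne0}\int_{\xi e^{s-1}}^{\xi e^s}\frac{\xi^2\|\hat x(\tau,\theta)\|^2}{\tau^2}\frac{d\tau}\tau\le e^{2s}\int_{2e^{s-1}/T}^{2e^s}\frac{d\tau}\tau=e^{2s}(1+\Lambda).$$
Put $R=\frac12\ln(1+\Lambda)$, so that $\int_{s-1}^sN\le e^{s+R}$. Summing over $s=-R,-R-1,\dots$ gives $\int_{-\infty}^{-R}N\le2$. Moreover, $N\le1$ at some point of $[-R-1,-R]$. By (4),
$$N(\sigma)\le1+\sqrt{\sigma+R+1}\qquad\text{for }\sigma\ge-R .$$
Therefore $A\le C(1+R)^{3/2}$, and (3) gives the first bound.

### 6.3 Linear losses

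Write $F_t(w)=-\langle S_t,w\rangle$. Since $\|S_t-S_{t-1}\|\le1$, we have $\sum_\theta\xi^2\|\hat S(\theta)\|^2\le1$. For every integer $h$, Lemma 1(a) gives
$$\tfrac12\partial_\tau\|x_{t+h}-x_t\|^2\le\langle x_{t+h}-x_t,\,S_{t+h}-S_t\rangle .$$
Average this over $t$, and over $h\in\mathbb Z$ with probabilities proportional to $q^{|h|}$, where $0<q<1$. With $\nu=(1-q)/\sqrt q$, which can be any positive number,
$$\tfrac12\mathbb E|1-e^{ih\theta}|^2=\frac{\xi^2}{\xi^2+\nu^2}=:\psi_\nu(\theta).$$
So for almost every $\tau$ and all $\nu>0$,
$$\sum_\theta\psi_\nu\,\partial_\tau\|\hat x\|^2\le2\sum_\theta\psi_\nu\|\hat x\|\,\|\hat S\|. \tag{5}$$

Fix $s\le0$. Let $\nu=\tau e^{-s}$ vary with $\tau$, and put
$$E(\tau)=\sum_{\theta\ne0}\psi_\nu\|\hat x\|^2,\qquad \chi=\frac{\xi\nu}{\xi^2+\nu^2}.$$
Then $\tau\partial_\tau\psi_\nu=-2\chi^2$ and $\tau\psi_\nu=e^s\chi\xi$. By (5),
$$\tfrac12\tau E'(\tau)\le-\sum_{\theta\ne0}\chi^2\|\hat x\|^2+e^s\sum_{\theta\ne0}\chi\,\|\hat x\|\,\xi\|\hat S\| .$$
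Integrate against $d\tau/\tau$, using $E(0+)=0$ and $E\ge0$. The substitution $\tau=\xi e^\sigma$ turns $\chi$ into $1/(2\cosh(\sigma-s))$, for every $\theta$. Cauchy–Schwarz in $\theta$ then gives
$$\int_{\mathbb R}\frac{N(\sigma)^2}{4\cosh^2(\sigma-s)}\,d\sigma\le e^s\int_{\mathbb R}\frac{N(\sigma)}{2\cosh(\sigma-s)}\,d\sigma .$$

By (4), the right side is at most $Ce^s(N(s)+1)$. Also by (4), $N(\sigma)\ge N(s)/2$ whenever $|\sigma-s|\le N(s)^2/2$. So the left side is at least $c\min(N(s)^2,N(s)^4)$. It follows that $N(s)\le Ce^{s/4}$ for all $s\le0$.

By (4) again, $N(\sigma)\le C+\sqrt\sigma$ for $\sigma\ge0$. Hence $A\le C$, and (3) gives the second bound.

### 6.4 Discrete steps

Fix $t$. Write $F=F_t$, $\eta=T^{-3}$, $z_k=x_t(k\eta)$ and $e_k=\|v_k-z_k\|$. The usual inequality for a subgradient step, and (1) with $y=v_{k+1}$, give
$$\|v_{k+1}-z_k\|^2\le e_k^2-2\eta\big(F(v_k)-F(z_k)\big)+\eta^2T^2,$$
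$$e_{k+1}^2\le\|v_{k+1}-z_k\|^2+2\eta\big(F(v_{k+1})-F(z_{k+1})\big).$$
Summing, $e_k^2\le k\eta^2T^2+2\eta Te_k$. Thus $e_k\le3\eta T\sqrt k\le3/\sqrt T$ for $k\le T^3$.

The flow moves by at most $\eta T$ during one step, and the weight of $v_k$ is $\mu([k\eta,(k+1)\eta))$. So the discrete average is within $4/\sqrt T$ of $\bar x_t$, and the regret changes by at most $4\sqrt T$. This completes the proof of Theorem 2. ∎

## 7 Lower Bounds

The instances in Sections 7.1–7.4 have radius at most 3, Lipschitz constant at most 4, and 1-Lipschitz gradients. We allow all steps up to $1/t$. This includes the steps permitted after rescaling to the normalization of Section 3, and the rescaling changes regret by a constant factor.

### 7.1 A loop on a triangle

Let $d_1=(1,0)$ and $d_2=(\frac12,\frac{\sqrt3}2)$. Let $\Delta$ be the triangle with vertices $0$, $d_1$ and $d_1+d_2$. For $a>0$ and $0\le b\le a/2$, put
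$$s(a,b)=\big(a,\ (2b-a)/\sqrt3\big),\qquad\text{so that}\quad\langle s,d_1\rangle=a,\quad\langle s,d_2\rangle=b .$$
The vector $s-ad_1$ is a nonnegative multiple of the outward normal $(0,-1)$ of the first edge. The vector $s-bd_2$ is $(2a-b)/\sqrt3$ times the outward normal $(\frac{\sqrt3}2,-\frac12)$ of the second edge. So the flow of $-\langle s,\cdot\rangle$ on $\Delta$ follows the first edge at speed $a$ and then the second at speed $b$. Its position at time $\tau$ is
$$p(s,\tau)=u_1(a)\,d_1+u_2(a,b)\,d_2,$$
$$u_1(a)=\min(a\tau,1),\qquad u_2(a,b)=\min\big(b(\tau-1/a)_+,1\big).$$

The first edge uses up part of the budget. By changing $a$, the adversary therefore controls how strongly the learner responds to $b$. It will raise $b$ while the response is weak and lower $b$ while the response is strong.

For an integer $n\ge1$, let $s_n(j)$, $j\in\mathbb Z$, be the $4n$-periodic sequence in which $(a,b)$ goes around the rectangle
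$$(2n,0)\to(2n,n)\to(4n,n)\to(4n,0)\to(2n,0),$$
taking $n$ equal steps on each side. Then $\|s_n(j)\|\le5n$ and $\|s_n(j+1)-s_n(j)\|\le4/\sqrt3$. The loss of the flow in step $j$, and its average over a period, are
$$\rho_n(j,\tau)=-\big\langle s_n(j+1)-s_n(j),\,p(s_n(j),\tau)\big\rangle,\qquad r_n(\tau)=\frac1{4n}\sum_{j=0}^{4n-1}\rho_n(j,\tau).$$

**Lemma 3.** *For all $\tau\ge0$ we have $r_n(\tau)\ge0$. If $n\tau\in[\frac12,1]$, or if $n=1$ and $\tau\ge\frac12$, then $r_n(\tau)\ge\frac1{32}$. On each side of the rectangle, $\rho_n(\cdot,\tau)$ is monotone, has constant sign, and has absolute value at most 2.*

*Proof.* On the four sides, $\rho_n$ equals $-u_2(2n,b)$, $-2u_1(a)$, $u_2(4n,b)$ and $2u_1(a)$ respectively. This gives the last claim, and
$$4n\,r_n(\tau)=2\big[u_1(4n)-u_1(2n)\big]+\sum_{b=1}^n\big[u_2(4n,b)-u_2(2n,b-1)\big].$$
Every bracket is nonnegative. If $n\tau\in[\frac12,1]$, then $u_2(4n,b)-u_2(2n,b)=b/(4n)$, so the sum is at least $n/8$. If $n=1$ and $\tau\ge\frac12$, the sum is $\min(\tau-\frac14,1)\ge\frac14$. ∎

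### 7.2 Smooth losses and discrete steps

The next lemma replaces the constraint by a smooth loss and the flow by gradient descent. As in the estimates of [13], the error does not grow with the budget.

**Lemma 4.** *Let $K\ni0$ be a compact convex subset of the ball of radius 2, and let $\|S\|\le\lambda$. Let $p$ be the flow of $-\langle S,\cdot\rangle$ on $K$. Consider either of the following, started at 0, with steps at most $1/\lambda$ or in continuous time:*

*(i) unconstrained gradient descent on $\frac\lambda2\operatorname{dist}(w,K)^2-\langle S,w\rangle$;*

*(ii) projected gradient descent on $-\langle S,w\rangle$ over $K$.*

*Then every point with budget $\tau$ is within $3\sqrt{\|S\|/\lambda}$ of $p(\tau)$.*

*Proof.* Let $\varphi=-\langle S,\cdot\rangle$ on $K$ and $\varphi=+\infty$ elsewhere. Interpolate the iterates linearly to get a curve $v(\tau)$. Put $X=v-S/\lambda$ in case (i) and $X=v$ in case (ii). At almost every time there are $Y$, $g$ and $\gamma$ with
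$$\dot X=-g,\qquad g\in\partial\varphi(Y),\qquad X=Y+\gamma g,\qquad0\le\gamma\le1/\lambda .$$
To see this, consider the step from $v_k$ at budget $\tau_k$ to $v_{k+1}$ at budget $\tau_{k+1}$.

- In case (i), take $Y=\Pi_Kv_k$, $g=\lambda(v_k-Y)-S$ and $\gamma=1/\lambda-(\tau-\tau_k)$.
- In case (ii), take $Y=v_{k+1}$, $g=(v_k-v_{k+1})/\eta_k$ and $\gamma=\tau_{k+1}-\tau$.

In continuous time the same relations hold with $\gamma=1/\lambda$ and $\gamma=0$ respectively.

Since $-\dot p\in\partial\varphi(p)$ and $\partial\varphi$ is monotone,
$$\tfrac12\tfrac d{d\tau}\|X-p\|^2=-\langle Y-p,g+\dot p\rangle-\gamma\langle g,g+\dot p\rangle\le\frac{\|\dot p\|^2}{4\lambda}.$$
Now $\int\|\dot p\|^2\le\varphi(0)-\min\varphi\le2\|S\|$. Hence $\|X-p\|^2\le\|S\|^2/\lambda^2+\|S\|/\lambda$. The claim follows because $\|v-X\|\le\|S\|/\lambda\le1$. ∎

Put $\lambda=\lceil T/2\rceil$. Given $K$ and vectors $S_0,S_1,\dots$, we use the losses
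$$f_t(w)=\tfrac12\operatorname{dist}(w,K)^2-\tfrac1\lambda\langle S_0,w\rangle\quad(t\le\lambda),\qquad f_{\lambda+j+1}(w)=-\langle S_{j+1}-S_j,w\rangle\quad(j\ge0). \tag{6}$$
Then $F_{\lambda+j}$ is the function in Lemma 4(i) with $S=S_j$. Let $W$ be the ball of radius 3. If the error in Lemma 4 is below 1, then the unconstrained runs stay in the interior of $W$, so they coincide with the runs on $W$.

### 7.3 Fixed budgets

**Theorem 3.** *For all large $T$ and every $\tau>0$, there are smooth convex losses on a disk in $\mathbb R^2$ such that every learner that always plays a point of budget $\tau$ has regret at least $cT$.*

*Proof.* Let $C_0$ be a large constant. If $\tau\le C_0/T$, use $f_t(w)=-\langle d_1,w\rangle/C_0$ in every round. The first coordinate of the learner is at most 1, so its regret against $3d_1$ is at least $2T/C_0$.

Otherwise let $n=\max(1,\lfloor1/\tau\rfloor)\le T/C_0$. Use (6) with $K=\Delta$ and $S_j=s_n(j)$. The point 0 has zero loss in every round.

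In the first $\lambda$ rounds the learner's total loss is at least $-3\|S_0\|\ge-15n$. In round $\lambda+j+1$ its loss is within $9\sqrt{5n/\lambda}$ of $\rho_n(j,\tau)$, by Lemma 4. Lemma 3 now gives
$$\mathcal R(T)\ge T/64-Cn-CT\sqrt{n/T}.$$
This is at least $T/100$ when $C_0$ is large. ∎

By Lemma 1, the flow with budget $\tau$ moves by at most $\tau$ per round and has optimization error at most $1/(2\tau)$. These are the guarantees of FTRL with regularizer $\|w\|^2/(2\tau)$, whose regret is $O(\sqrt T)$ at $\tau=1/\sqrt T$.

The proof also covers budgets $\tau_t$ proportional to $1/\sqrt t$. Take $n=\lfloor1/\tau_\lambda\rfloor$. Then $n\tau_t\in[\frac12,1]$ for $\lambda\le t\le T$, and the change of budget within one period moves $p$ by only $O(n/T)$. With these budgets, the flow is an online stable, always asymptotic empirical risk minimizer in the sense of [15], and it has linear regret.

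### 7.4 Arbitrary stopping and averaging rules

**Theorem 4.** *For all large $T$, there is a single sequence of smooth convex losses on a ball of dimension $O(\ln^2T)$ on which every early stopping learner has*
$$\mathcal R(T)\ge cT/\ln T,$$
*even if it knows the sequence in advance. The same holds for a sequence of linear losses on a polytope of that dimension.*

*Proof.* **The instance.** Let $M=2^m$ be the largest power of two not exceeding $T/\ln T$, and put $\kappa=M/T$. Let $J$ be the least power of two with $J\ge256m$. For large $T$ we have $\ln T\le m\le2\ln T$ and $\frac1{2m}\le\kappa\le\frac2m$.

For each $n\in\{1,2,4,\dots,M/2\}$, let $I_n$ be the set of multiples of $n/\min(n,J)$ in $\{0,\dots,4n-1\}$. These are $4\min(n,J)$ equally spaced phases. Put $\omega_n=1/(m|I_n|)$, so that $\sum_n\sum_{i\in I_n}\omega_n=1$. Define
$$K=[0,1]\times\prod_n\prod_{i\in I_n}\sqrt{\omega_n}\,\Delta,\qquad S_j=\Big(\kappa j,\ \big(\sqrt{\omega_n}\,s_n(i+j)\big)_{n,i}\Big).$$
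The dimension is at most $8Jm+1=O(m^2)$, and $K$ lies in the ball of radius 2. Also $\|S_{j+1}-S_j\|\le3$ and $\|S_0\|\le3M/\sqrt m$.

For the first claim, use (6) on the ball of radius 3. For the second, take $W=K$ and omit the distance term. In both cases we compare with the point $e=(1,0,\dots,0)\in K$.

**The runs.** The objective $F_{\lambda+j}$ separates over the factors of $K$, and all factors share the same budget. Scaling both a factor and its linear term by $\sqrt{\omega_n}$ scales its trajectory by $\sqrt{\omega_n}$. Apply Lemma 4 to each factor. If $w$ is a point of a run and has budget $\tau$, then:

- its first coordinate is within $3\sqrt{M/\lambda}$ of $\min(\kappa j\tau,1)$;
- its block $(n,i)$ is within $3\sqrt{5n\omega_n/\lambda}$ of $\sqrt{\omega_n}\,p(s_n(i+j),\tau)$.

The total error is $o(1)$, so the projection onto the ball is never active. The effect of these errors on the next loss is at most
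$$3\kappa\sqrt{M/\lambda}+\frac Cm\sum_n\sqrt{n/\lambda}=o(1/m).$$

**Every point of every run is bad.** We claim that the average of $\rho_n(i+j,\tau)$ over $i\in I_n$ is within $2/J$ of $r_n(\tau)$, for all $j$ and $\tau$. If $n\le J$, the two are equal. Otherwise, each side of the rectangle contains $J$ equally spaced sample points. By Lemma 3, $\rho_n$ is monotone on that side and varies by at most 2, which proves the claim.

Therefore
$$f_{\lambda+j+1}(w)-f_{\lambda+j+1}(e)\ \ge\ \frac1m\sum_nr_n(\tau)+\kappa\big(1-\min(\kappa j\tau,1)\big)-\frac1{128m}-o(1/m).$$
The first two terms on the right are nonnegative. There are two cases.

- If $\tau\ge1/M$, take the least power of two $n\ge1$ with $n\tau\ge\frac12$. Then $n\le M/2$, and $r_n(\tau)\ge\frac1{32}$ by Lemma 3.
- If $\tau<1/M$, then $\kappa j\tau\le\frac12$ because $j\le T/2$. So the second term is at least $\frac1{4m}$.

In both cases the excess loss is at least $\frac1{50m}$ for large $T$. The loss $f_{\lambda+j+1}$ is linear, so the same bound holds on the closed convex hull of all runs.

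**Regret.** In the first $\lambda$ rounds, $e$ has zero loss, and the learner's total loss is at least $-3\|S_0\|=-o(T/m)$. Hence
$$\mathcal R(T)\ge\frac{\lfloor T/2\rfloor}{50m}-o(T/m)\ge\frac{cT}{\ln T}.\qquad∎$$

### 7.5 Warm starts

A learner might instead resume the optimization from its previous point. Call it a *descent learner* if $F_t(w_{t+1})\le F_t(w_t)$ always holds. This covers every warm-started monotone optimizer, with any stopping rule.

**Theorem 5.** *For every descent learner, possibly randomized, there is a sequence of linear losses on $[-1,1]$ with*
$$\mathbb E\,\mathcal R(T)\ge\frac{T}{4(2+\ln2T)} .$$

*Proof.* Write $F_t(w)=-S_tw$, where $S_0=0$ and $|S_t-S_{t-1}|\le1$. Let $m_t=\mathbb Ew_t$, which is determined by $S_1,\dots,S_{t-1}$. The descent condition implies $c_t:=S_t(m_{t+1}-m_t)\ge0$. Summation by parts gives
$$\mathbb E\,\mathcal R(T)=\big(|S_T|-S_Tm_{T+1}\big)+\sum_{t=1}^Tc_t, \tag{7}$$
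and all terms are nonnegative. Put $\varepsilon=1/(2(2+\ln2T))$.

We build the sequence in epochs. An epoch starts after a round $t_0$ with $|S_{t_0}|\le\frac12$. Choose $\sigma\in\{\pm1\}$ with $\sigma m_{t_0+1}\le0$. Set $S_{t_0+j}=\sigma(j-\frac12)$ for $j=1,2,\dots$, until the first $j$ with
$$c_{t_0+1}+\dots+c_{t_0+j}\ge\varepsilon j .$$
Then return to $\sigma/2$ in $j-1$ rounds. Every epoch that reaches its turning point contributes at least $\varepsilon/2$ per round to (7).

Suppose the last epoch has lasted $k\ge1$ rounds without reaching its turning point. Then its first $j$ terms $c_t$ sum to less than $\varepsilon j$, for every $j\le k$. By Abel summation,
$$\sigma m_{T+1}\le\sum_{j=1}^k\frac{c_{t_0+j}}{j-\frac12}\le\varepsilon\sum_{j=1}^k\frac1{j-\frac12}\le\frac12 .$$
So the first term of (7) is at least $\frac12(k-\frac12)\ge\varepsilon k/2$. In all cases $\mathbb E\,\mathcal R(T)\ge\varepsilon T/2$. ∎

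## 8 Conclusion

Approximate computation alone can make the leader stable enough to have vanishing regret, for every convex Lipschitz problem in Euclidean space. For gradient descent, the best possible regret is $T/(\ln T)^{1+o(1)}$. Early stopping and regularization, which have the same worst-case rate on iid data, are exponentially far apart against an adversary.

Three questions remain. We do not know whether the factor $(\ln\ln T)^{3/2}$ is needed for nonlinear losses. We also do not know whether Theorem 1 is tight for learners that may not average. Finally, Theorem 4 concerns gradient descent with the usual step sizes. Some restriction on the optimizer is necessary, since a first-order method can be programmed to compute the regularized leader. It would be interesting to know whether accelerated or stochastic gradient methods escape the $T/\ln T$ barrier.
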